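\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{rema}[theo]{Remark}
\newcommand{\one}{\mathbf{1}}

\title{Note on the exponential time complexity \\ of the Gromov-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $p$-Gromov-Wasserstein distance between finite spaces is given by a non-convex quadratic program, which is known to be NP-hard. For every integer $p\ge 3$, we show that this program can be solved exactly on $n$-point spaces in time $2^{O(n^{4/3})}$, and that time $2^{\Omega(n^{4/3})}$ is necessary under the Exponential Time Hypothesis. For every other rational $p\ge1$ we give a lower bound $2^{\Omega(n^{\alpha})}$ and an upper bound $2^{O(n^{\beta})}$ with $1<\alpha\le\beta\le 4/3$. The two exponents agree when $p>\log_2 6$. Under the same hypothesis, the Gromov-Wasserstein problem is therefore strictly harder than the quadratic assignment problem, which can be solved in factorial time.
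\end{abstract}

The Gromov-Wasserstein (GW) distance of M\'emoli \cite{Memoli} compares two metric-measure spaces through a coupling that distorts pairwise distances as little as possible. No common ambient space is needed, which explains its use for shapes, graphs and other structured data (see, e.g., \cite{Peyre}). For finite spaces, one has to minimize a quadratic form over a transportation polytope.

Kravtsova \cite[Theorem 4]{Kravtsova} proved that the matrix of this form is never positive semidefinite, and pointed out that a proof of NP-hardness was missing from the literature. Breitung, Gervens and P\"orzgen \cite[Theorem 4]{BGP} have since proved NP-hardness for all $1\le p\le\infty$, even for graphs with uniform measures. Soh \cite{Soh} gave an independent proof of NP-hardness. These results leave the size of the exponential open. Searching through all possible supports of a coupling of two $n$-point spaces takes about $2^{n^2}$ steps, while instances that have a permutation among their optimal couplings can be solved in about $n!$ steps. We are not aware of an earlier general algorithm with running time $2^{o(n^2)}$, or of an earlier lower bound excluding $2^{O(n\log n)}$.

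More is known in special cases. If $p=2$ and both metrics are of negative type, the objective is concave on the polytope, so some optimal coupling is supported on a forest (see \cite{Maron,Vayer}). For squared Euclidean distances in low dimension, \cite{Ryner} gives a global optimization method.

This note shows that the worst case lies strictly between $n!$ and $2^{n^2}$, and determines it for $p>\log_2 6\approx2.585$. The triangle inequality makes the objective concave along every \textit{short} cycle of the support. This extends the forest argument just mentioned and gives the algorithm. On supports without short cycles, suitable metrics make the objective constant, and small changes of these metrics can then encode a number of binary variables proportional to the number of \textit{edges} of the support. This gives the lower bound.

The lower bound assumes the Exponential Time Hypothesis (ETH): for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in deterministic time $O(2^{\delta N})$. By the sparsification lemma \cite{IPZ} and the standard linear-size reductions \cite[Chapter 9]{Papadimitriou}, ETH implies the same statement for \textit{maximum cut} on loopless multigraphs with $N$ edges. We use it in this form.

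We proceed as follows. Definition \ref{def:GW} and Remark \ref{rem:balanced} set up the program, and Example \ref{ex:cycles} shows a concave and a convex direction on small spaces. Theorem \ref{thm:main} is the main result. Its first two parts follow from Lemma \ref{lem:cycles}, and its third part from Lemmas \ref{lem:profiles}--\ref{lem:routing}. Remark \ref{rem:QAP} applies the theorem to the quadratic assignment problem, and Remark \ref{rem:open} states what remains open.

\begin{defi}[\textbf{GW distance between finite spaces, \cite{Memoli}}]\label{def:GW}
Let $\mathcal X=(X,d,\mu_X)$ and $\mathcal Y=(Y,h,\mu_Y)$ be metric spaces with at least $2$ and at most $n$ points each, carrying probability measures of full support. For $p\in[1,\infty)$ put $L(a,b)=|a-b|^p$ and
\begin{equation}\label{eq:GW}
GW_p^p(\mathcal X,\mathcal Y)=\min_{\mu\in\mathcal C(\mu_X,\mu_Y)}\mu^\top\Gamma\mu ,
\end{equation}
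where
\begin{itemize}
\item $\Gamma$ is the symmetric matrix indexed by $X\times Y$ with entries $\Gamma_{xy,x'y'}=L(d(x,x'),h(y,y'))$;
\item $\mathcal C(\mu_X,\mu_Y)$ is the set of non-negative vectors in $\mathbb R^{X\times Y}$ with marginals $\mu_X$ and $\mu_Y$.
\end{itemize}
The $p$-GW distance is $\frac12(GW_p^p)^{1/p}$. In computational statements, $p$ is fixed and the input is the list of distances and masses, given as rational numbers.
\end{defi}

\begin{rema}\label{rem:balanced}
We view subsets of $X\times Y$, and in particular supports of couplings, as bipartite graphs. Call $v\in\mathbb R^{X\times Y}$ \textit{balanced} if both its marginals vanish.
\begin{enumerate}
\item Every cycle carries a balanced \textit{alternating vector}, with entries $+1,-1,\dots$ along the cycle and $0$ elsewhere.
\item A matrix whose $(xy,x'y')$ entry depends only on $(x,x')$, or only on $(y,y')$, annihilates balanced vectors. Hence, for balanced $v$,
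\begin{equation}\label{eq:F}
v^\top\Gamma v=-\sum_{xy,\,x'y'}F\big(d(x,x'),h(y,y')\big)\,v_{xy}v_{x'y'},
\end{equation}
where $F(a,b)=a^p+b^p-|a-b|^p$.
\item The function $F$ is symmetric, non-decreasing in each variable, zero if $ab=0$, and positive otherwise. Thus only pairs of vertex-disjoint edges contribute to (\ref{eq:F}). Since $|\cdot|^p$ is convex, $F$ is also supermodular.
\end{enumerate}
\end{rema}

\begin{exam}\label{ex:cycles}
Let $X$ and $Y$ be the two sides of an $8$-cycle. Put $d=h=2$ on pairs that are two steps apart, and put $d=1$ and $h=4$ on opposite pairs. Both are metrics. Take $p=3$.

The alternating vector of the $4$-cycle on any $x\ne x'$ and $y\ne y'$ satisfies
\begin{equation}\label{eq:four}
v^\top\Gamma v=-4F\big(d(x,x'),h(y,y')\big)<0 .
\end{equation}
For the alternating vector of the $8$-cycle, the ordered pairs of edges that are $1,2,3,4$ steps apart contribute $-128,\ 0,\ -72,\ 216$ to $v^\top\Gamma v$. The total is $16$, so the objective is strictly convex in this direction.
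\end{exam}

The change of sign in Example \ref{ex:cycles} governs the complexity of the problem. Define $\alpha$, $\beta$ and an auxiliary integer $r$ by the following table.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $\alpha$ & $\beta$ & $r$\\ \hline
$p>\log_26$ & $4/3$ & $4/3$ & $2$\\
$1<p<\log_26$, $p\ne2$ & $6/5$ & $4/3$ & $3$\\
$p=1$ & $6/5$ & $5/4$ & $3$\\
$p=2$ & $10/9$ & $6/5$ & $4$
\end{tabular}
\end{center}

\begin{theo}[\textbf{Exponential time complexity of GW distance between finite spaces}]\label{thm:main}
Fix a rational $p\ge1$.
\begin{itemize}
\item[\textbf{(a)}] For every input, the restriction of the objective in (\ref{eq:GW}) to $\mathcal C(\mu_X,\mu_Y)$ is non-convex. The support of a local minimizer contains no cycle of length $4$ or $6$.
\item[\textbf{(b)}] On inputs of bit length $I$, the value $GW_p^p$ can be computed to additive error $2^{-k}$ in time $2^{O(n^{\beta})}\,\mathrm{poly}(I,k)$. If $p$ is an integer, the exact value and an optimal coupling can be computed in time $2^{O(n^{\beta})}\,\mathrm{poly}(I)$.
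\item[\textbf{(c)}] Under ETH, there are $c,C>0$ such that no algorithm with running time $O(2^{cn^{\alpha}})$ computes $GW_p^p$ to additive error $n^{-C}$. This holds even if both spaces have diameter at most $1$ and every input number has $O(\log n)$ bits.
\end{itemize}
In particular, under ETH the complexity is $2^{\Theta(n^{4/3})}$ for $p>\log_26$, up to a factor polynomial in the input length and the number of bits of precision.
\end{theo}

Part (a) strengthens Theorem 4 of \cite{Kravtsova}, which concerns $\Gamma$ on the whole of $\mathbb R^{X\times Y}$ and does not provide a negative direction that respects the constraints. We begin with the inequality behind (a) and (b).

\begin{lemm}[\textbf{Concavity along short cycles}]\label{lem:cycles}
Let $v$ be the alternating vector of a cycle of length $\ell$. If $\ell\in\{4,6\}$, then $v^\top\Gamma v<0$. If $p=1$ and $\ell=8$, or if $p=2$ and $\ell\in\{8,10\}$, then $v^\top\Gamma v\le0$.
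\end{lemm}

\begin{proof}
Formula (\ref{eq:four}) holds for all spaces and all $p$, which settles $\ell=4$.

\textit{The case $\ell=6$.} We first show that
\begin{equation}\label{eq:subadd}
F(a_1+a_2,b)\le F(a_1,b)+F(a_2,b)
\end{equation}
if $p\ge2$ and $a_1+a_2\le b$, and also if $p<2$ and $a_1+a_2\ge b$. In the first situation put $a_3=b-a_1-a_2$. The right side minus the left side equals
$$p(p-1)\int_0^{a_1}\!\!\int_0^{a_2}\big[(a_3+s+t)^{p-2}-(s+t)^{p-2}\big]\,dt\,ds\ \ge0 .$$
In the second situation put $g=F(\cdot,b)$. We have $g(t)+g(b-t)=g(b)$ for $0\le t\le b$, so (\ref{eq:subadd}) is an equality when $a_1+a_2=b$. Moreover, $g'\ge pb^{p-1}$ on $(0,b)$, while on $(b,\infty)$ the derivative is non-increasing and at most $pb^{p-1}$. Hence $g(a_1)+g(a_2)-g(a_1+a_2)$ is non-decreasing in each variable on the region $a_1+a_2\ge b$. This proves (\ref{eq:subadd}).

Label the cycle so that its edges are $x_iy_j$ with $i\neq j$ in $\{1,2,3\}$. Let $d_i$ be the distance between the two points other than $x_i$, define $h_j$ likewise, and put $F_{ij}=F(d_i,h_j)$. By (\ref{eq:F}),
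$$\tfrac12v^\top\Gamma v=\sum_iF_{ii}-\sum_{i\ne j}F_{ij}.$$
Sorting each of the triples $(d_i)$ and $(h_j)$ increasingly preserves $\sum_{i,j}F_{ij}$ and, by supermodularity, does not decrease $\sum_iF_{ii}$. So we may assume that both are sorted. Exchanging $X$ and $Y$ if necessary, assume that $d_3\le h_3$ if $p\ge2$, and that $d_3\ge h_3$ if $p<2$. By the triangle inequality, $d_3=a_1+a_2$ with $0\le a_i\le d_i$, and (\ref{eq:subadd}) gives $F_{33}\le F_{13}+F_{23}$. Monotonicity gives $F_{22}\le F_{32}$ and $F_{11}\le F_{21}$. Thus $\frac12v^\top\Gamma v\le-F_{12}-F_{31}<0$.

\textit{The case $p=1$, $\ell=8$.} Here $F(a,b)=2\min(a,b)$. Number the vertices of the cycle by $\mathbb Z_8$. Let $s_i$ be the distance between vertices $i-1$ and $i+1$, and let $l_i=l_{i+4}$ be the distance between $i-2$ and $i+2$, each taken in the appropriate space. Put $c_i=\min(s_i,s_{i+1})$ and $m_i=\min(s_i,l_i)$. By (\ref{eq:F}), we must show that
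\begin{equation}\label{eq:eight}
\sum_{i=0}^7(m_i-c_i)\le\sum_{i=0}^3\min(l_i,l_{i+1}).
\end{equation}
The triangle inequality gives $|s_{i-1}-s_{i+1}|\le l_i\le s_{i-1}+s_{i+1}$, and hence $m_i\le c_{i-1}+c_i$. After a rotation and a reflection, $l_3$ is the smallest of the $l_i$, and $l_0\le l_2$.

If $l_1\le l_0$, the right side of (\ref{eq:eight}) is $2l_1+2l_3\ge m_1+m_3+m_5+m_7$. Since $m_0+m_2+m_4+m_6\le\sum_ic_i$, we are done.

Otherwise $l_0\le\lambda:=\min(l_1,l_2)$, and the right side is $2l_3+l_0+\lambda$. Put
$$U=m_1+m_2-c_0-c_1-c_2,\qquad W=m_0-c_7+U,$$
and obtain $W'$ from $W$ by adding $4$ to all indices. The left side of (\ref{eq:eight}) is $W+W'+m_3+m_7$, so it suffices to show that $W+W'\le l_0+\lambda$. Note that $U\le\min(m_1-c_0,\,m_2-c_2)$.

Suppose that $W>l_0$. Then $U>0$, which forces $c_0=s_0$ and $c_2=s_3$. Therefore
$$s_1-s_7\le l_0<W\le m_0-c_7+m_1-s_0\le s_1-c_7,$$
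so $c_7=s_0<s_7$. It follows that $W\le U\le\lambda$. Also $s_2-s_4\le l_3\le l_0<U\le s_2-s_3$, so $s_3<s_4$. The same argument shifted by $4$ shows that $W'>l_0$ implies $W'\le\lambda$ and $s_4<s_3$. Thus both $W$ and $W'$ are at most $\lambda$, and at least one of them is at most $l_0$.

\textit{The case $p=2$, $\ell\in\{8,10\}$.} Here $v^\top\Gamma v=-2\Phi(d,h)$, where
$$\Phi(d,h)=\sum d(x,x')\,h(y,y')\,v_{xy}v_{x'y'}$$
is bilinear in $(d,h)$. We use the following classification (see \cite{Avis,DL}). A semimetric on at most four points is a non-negative combination of cut semimetrics $\delta_T=\one_T\one^\top+\one\one_T^\top-2\one_T\one_T^\top$. A semimetric on five points is a non-negative combination of cut semimetrics and path metrics of $K_{2,3}$. It is enough to prove $\Phi\ge0$ on these generators.

Write $v$ as a square matrix $V$ of order $\ell/2$. For any set $T$, the vector $z=V\one_T$ has entries in $\{0,\pm1\}$ and sum zero, so it has at most four non-zero entries. The same holds for $V^\top\one_T$. On the support of $z$, any semimetric $d$ is a combination of cuts, so $\Phi(d,\delta_T)=-2z^\top dz\ge0$. The case in which $d$ is a cut is symmetric. Finally, a $K_{2,3}$ metric has the form $2(\one\one^\top-\mathrm{Id})-\delta_T$. For two such metrics, with sets $S$ and $T$,
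$$\tfrac14\Phi=\|V\|_{\mathrm{Frob}}^2-\|V^\top\one_S\|^2-\|V\one_T\|^2+(\one_S^\top V\one_T)^2\ge10-4-4>0.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
If the support of a coupling $\mu$ contains a cycle with alternating vector $v$, then $\mu+tv$ is a coupling for small $|t|$. For cycles of length $4$ or $6$, the objective is strictly concave in $t$ by Lemma \ref{lem:cycles}. Applying this to $\mu_X\otimes\mu_Y$ and to a local minimizer proves (a).

For (b), write $\beta=1+1/g$ with $g\in\{3,4,5\}$. Let $\mathcal F$ be the family of subsets of $X\times Y$ with no cycle of length at most $2g$. An optimal coupling with minimal support has its support in $\mathcal F$. Indeed, along a short cycle the objective would be concave with an interior minimum, hence constant, and we could move until an entry vanishes.

For fixed $g\ge 2$, there are $2^{O(m^{1+1/g})}$ graphs on $m$ labelled vertices with no cycle of length $2g$ \cite[Theorem 1.1]{MS}. (The version that forbids all even cycles up to this length, which is enough here, is credited there to Kleitman and Wilson and to Kreuter.) Hence $|\mathcal F|\le2^{O(n^\beta)}$. Since $\mathcal F$ is closed under taking subsets, backtracking lists it in polynomial time per member.

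We finish with the usual stationary point argument for quadratic programs (cf.\ \cite{Vavasis}). Let $\tilde\Gamma$ be a symmetric rational matrix whose entries are within $2^{-k}$ of those of $\Gamma$, with $\tilde\Gamma=\Gamma$ for integer $p$. This changes the objective by at most $2^{-k}$. For every $S\in\mathcal F$, solve the following linear system in $(\mu,\xi,\zeta)$: the vector $\mu$ vanishes outside $S$, it has marginals $\mu_X,\mu_Y$, and
$$(\tilde\Gamma\mu)_{xy}=\xi_x+\zeta_y\qquad(xy\in S).$$
Keep $\mu$ if it is uniquely determined and non-negative, and return the best vector kept.

To see that this is correct, let $\mu$ minimize $\mu^\top\tilde\Gamma\mu$ among couplings with support in $\mathcal F$, and choose it with minimal support $S$. It solves the system for $S$, by Lagrange multipliers. If $\mu+v$ were a different solution, then $v$ would be balanced and supported in $S$, so that $v^\top\tilde\Gamma\mu=v^\top\tilde\Gamma(\mu+v)=0$. The objective would then be constant along $\mu+tv$, contradicting the minimality of $S$. Thus $\mu$ is kept.
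\end{proof}

We turn to the lower bound. As in Example \ref{ex:cycles}, we start with metrics that depend only on the distance in a bipartite graph. Their values are two sequences $\varphi=(\varphi_0,\dots,\varphi_r)$ and $\psi=(\psi_0,\dots,\psi_r)$ with $\varphi_0=\psi_0=0$. For such sequences put
\begin{align*}
\sigma&=\sum_{k=0}^{r-1}\big[L(\varphi_k,\psi_k)+L(\varphi_{k+1},\psi_{k+1})-L(\varphi_k,\psi_{k+1})-L(\varphi_{k+1},\psi_k)\big],\\
\kappa_X&=\partial_1L(\varphi_1,\psi_0)-2\,\partial_1L(\varphi_1,\psi_1)+\partial_1L(\varphi_1,\psi_2),\\
\kappa_Y&=\partial_2L(\varphi_0,\psi_1)-2\,\partial_2L(\varphi_1,\psi_1)+\partial_2L(\varphi_2,\psi_1).
\end{align*}
The number $\sigma$ will be the curvature of the objective. The numbers $\kappa_X$ and $\kappa_Y$ will measure its response to changes in the metrics.

\begin{lemm}[\textbf{Distances with zero curvature}]\label{lem:profiles}
For every rational $p\ge1$, with $r$ as in the table, there are sequences $\varphi,\psi$ of algebraic numbers such that $\sigma=0$, $\kappa_X\kappa_Y\ne0$, and
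$$0<\varphi_j<2\varphi_k,\qquad 0<\psi_j<2\psi_k\qquad(1\le j,k\le r).$$
For $p=1$, in addition, $\varphi_1$ does not occur in $\psi$ and $\psi_1$ does not occur in $\varphi$.
\end{lemm}

\begin{proof}
For $p=1$ take $\varphi=(0,5,9,6)$ and $\psi=(0,8,6,9)$. Then $\sigma=-10+4+6=0$, $\kappa_X=2$ and $\kappa_Y=-2$.

For $p=2$ take $\varphi=(0,3,5,3,5)$ and $\psi=(0,4,4,7,4)$. Then $\sigma=-24+0+12+12=0$, $\kappa_X=8$ and $\kappa_Y=2$.

For $1<p<2$ take $\varphi=(0,1,a,1)$ and $\psi=(0,a,1,a)$. Then $\sigma=5(a-1)^p-a^p-1$, which is negative at $a=1$ and positive at $a=2$. Let $a\in(1,2)$ be a root. We have
$$\kappa_X=p\big(1+2(a-1)^{p-1}\big)>0,\qquad \kappa_Y=p\big(a^{p-1}-2(a-1)^{p-1}\big).$$
If $\kappa_Y$ were zero, we would get $\sigma=(a-1)^{p-1}(3a-5)-1<0$. Hence $\kappa_Y\ne0$.

For $p>2$ take $\varphi=\varepsilon\bar\varphi$ and $\psi_1=1$. As $\varepsilon\to0$, uniformly for bounded $\bar\varphi$,
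$$\frac{\sigma}{p\varepsilon}\to-\sum_{k=0}^{r-1}(\bar\varphi_{k+1}-\bar\varphi_k)(\psi_{k+1}^{p-1}-\psi_k^{p-1}),$$
$$\frac{\kappa_X}p\to2-\psi_2^{p-1},\qquad\frac{\kappa_Y}{p(p-1)\varepsilon}\to2\bar\varphi_1-\bar\varphi_2 .$$
We choose a rational $b\in(1,2)$ and write $B=b^{p-1}$.
\begin{itemize}
\item If $2<p<\log_26$, choose $b$ with $B>2$, and let $\bar\varphi=(0,1,a,1)$ and $\psi=(0,1,1,b)$. The three limits are $(a-1)(B-1)-1$, \ $1$, and $2-a$.
\item If $p>\log_26$, choose $b$ with $B>3$, and let $\bar\varphi=(0,a,1)$ and $\psi=(0,1,b)$. The three limits are $(a-1)(B-2)-1$, \ $2-B$, and $2a-1$.
\end{itemize}
In both cases, the first limit changes sign as $a$ runs through a compact subinterval of $(1,2)$, and the other two do not vanish there. For a small rational $\varepsilon$, the intermediate value theorem gives the required $a$.

In the last three constructions, $\sigma$ is a non-zero analytic function of $a\in(1,2)$ that is algebraic over $\mathbb Q(a)$. Its roots are therefore algebraic numbers.
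\end{proof}

Let $G$ be a connected $q$-regular bipartite graph with sides $X_0,Y_0$ of size $\nu$ and edge set $E$. Put
$$\mathcal P=\{v\in\mathbb R^E:\ v\text{ is balanced and }v_e\ge-1\text{ for all }e\}.$$
The vectors $\one+v$ with $v\in\mathcal P$ are exactly the non-negative vectors on $E$ with all marginals equal to $q$. For a vertex $u$, let $v_u\in\mathbb R^q$ be the restriction of $v$ to the edges at $u$. A \textit{local form} is a function
$$Q(v)=\sum_{u\in X_0\cup Y_0}v_u^\top C_uv_u ,$$
where each $C_u$ is a symmetric rational matrix with constant diagonal and constant row sums. The next lemma turns the minimization of any local form into a GW problem with only $2\nu$ points per space.

\begin{lemm}[\textbf{Realization of local forms}]\label{lem:realize}
Let $G$ have girth at least $4r$, with $\nu$ large, and let $Q$ be a local form whose entries are bounded in absolute value by a fixed power of $\nu$. One can construct in polynomial time spaces $\mathcal X,\mathcal Y$ and a coupling $\mu^0$ such that
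$$\Big|\,GW_p^p(\mathcal X,\mathcal Y)-(\mu^0)^\top\Gamma\mu^0-\omega\min_{\mathcal P}Q\,\Big|\le\frac\omega4$$
for an explicit number $\omega\ge\nu^{-O(1)}$. Each space has $2\nu$ points and diameter at most $1$, and its distances and masses have $O(\log\nu)$ bits.
\end{lemm}

\begin{proof}
Take $\varphi,\psi$ from Lemma \ref{lem:profiles}. After a common rescaling, their non-zero entries lie in $[2,S-1]$ for an integer constant $S$.

\textit{Step 1: a constant objective.} With $\operatorname{dist}$ denoting distance in $G$, define
$$d^0(x,x')=\varphi_{\min(\operatorname{dist}(x,x')/2,\;r)},\qquad h^0(y,y')=\psi_{\min(\operatorname{dist}(y,y')/2,\;r)}$$
on $X_0$ and $Y_0$. Let $\Gamma^0$ be the resulting objective matrix, restricted to $E\times E$. We claim that
\begin{equation}\label{eq:eigen}
\Gamma^0v=\sigma v=0\qquad\text{for every balanced }v\in\mathbb R^E .
\end{equation}
The reason is the classical fact that non-backtracking walk operators act on the cycle space by scalars (cf.\ \cite{Bass}).

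By Remark \ref{rem:balanced}, we may replace each entry $L(\varphi_i,\psi_j)$ of $\Gamma^0$ by
$$M_{i,j}=L(\varphi_i,\psi_j)-L(\varphi_i,\psi_r)-L(\varphi_r,\psi_j)+L(\varphi_r,\psi_r).$$
The new entry at $e=xy$ and $f=x'y'$ vanishes unless $\operatorname{dist}(x,x')$ and $\operatorname{dist}(y,y')$ are both at most $2r-2$. In that case, $e$, $f$ and two such shortest paths form a connected graph with fewer than $4r$ edges, which must be a tree. Hence $e$ and $f$ are the first and last edges of a path with $\ell\le2r-1$ edges. By the girth condition, every path of this length is a shortest path, and it is determined by its first and last edges when $e\ne f$. The entry is $M_{k,k}$ if $\ell=2k+1$. If $\ell=2k+2$, it is $M_{k+1,k}$ or $M_{k,k+1}$, according to whether the path starts at $x$ or at $y$.

Fix $e$ and one of its two orientations. Sum $v_f$ over the last edges $f$ of all paths with $\ell\le 2r-1$ edges that begin with this oriented edge. Since $v$ is balanced, induction on $\ell$ shows that the sum is $(-1)^{\ell-1}v_e$. Therefore
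$$(\Gamma^0v)_e=\Big(M_{0,0}+2\sum_{k=1}^{r-1}M_{k,k}-\sum_{k=0}^{r-2}(M_{k+1,k}+M_{k,k+1})\Big)v_e=\sigma v_e ,$$
which is (\ref{eq:eigen}).

\textit{Step 2: inserting $Q$.} Subtract the diagonal value of $C_u$ from all its entries. This does not change $Q$ on balanced vectors, so we may assume that every $C_u$ has zero diagonal and constant row sums. For a small $\eta>0$, set
\begin{align*}
d(x,x')&=\varphi_1+\eta\,C_y(xy,x'y)/\kappa_X&&\text{if $x\ne x'$ have the common neighbor }y,\\
h(y,y')&=\psi_1+\eta\,C_x(xy,xy')/\kappa_Y&&\text{if $y\ne y'$ have the common neighbor }x.
\end{align*}
Common neighbors are unique, by the girth condition. Keep the other values of $d^0,h^0$. For $v\in\mathcal P$, let $J(v)$ be the objective for $d,h$ at $\one+v$.

Let $\delta\le\eta\,\nu^{O(1)}$ be the largest change of a distance, and expand each entry of the objective matrix to first order. For $p>1$ the error is $O(\delta^{\min(p,2)})$. For $p=1$ it is zero when $\delta$ is small, by the last statement of Lemma \ref{lem:profiles}. The term of order zero in $J$ is constant on $\mathcal P$, by (\ref{eq:eigen}).

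Consider an ordered pair $x\ne x'$ with common neighbor $y$. Put $w=1+v_{xy}$, $w'=1+v_{x'y}$ and $g_k=\partial_1L(\varphi_1,\psi_k)$. The other neighbors of $x$ are at distance $2$ from $y$ in $G$, and at distance $4$ from the other neighbors of $x'$. Thus the change of $d(x,x')$ enters the first-order term with the coefficient
$$g_0ww'+g_1\big[w(q-w')+w'(q-w)\big]+g_2(q-w)(q-w').$$
This equals $\kappa_Xv_{xy}v_{x'y}+\kappa'(v_{xy}+v_{x'y})+\kappa''$, where $\kappa',\kappa''$ depend on neither $v$ nor the pair. Multiply by $\eta\,C_y(xy,x'y)/\kappa_X$ and sum over $x,x'$. The linear terms cancel, because $C_y$ has constant row sums and $v_y$ has sum zero. What remains is $\eta\,v_y^\top C_yv_y$ plus a constant. The changes of $h$ are treated in the same way. Since $\one+v$ has mass $|E|$, we obtain, uniformly on $\mathcal P$,
$$J(v)-J(0)=\eta\,Q(v)+\text{error},$$
where the error is $O(|E|^2\delta^{\min(p,2)})$ for $p>1$ and zero for $p=1$.

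Take $1/\eta$ to be a sufficiently large fixed power of $\nu$. Then round the distances to multiples of a sufficiently small fixed power of $\nu$. This gives
\begin{equation}\label{eq:J}
|J(v)-J(0)-\eta\,Q(v)|\le\eta/4\qquad(v\in\mathcal P).
\end{equation}
The non-zero values of $d$ lie in $[1,S]$ and are within a factor $2$ of each other, and the same holds for $h$. Hence both are metrics.

\textit{Step 3: confining optimal couplings to $E$.} Add the same set of \textit{anchors} $Z=\{z_y:y\in Y_0\}$ to both spaces, so that $X=X_0\sqcup Z$ and $Y=Y_0\sqcup Z$. Fix integers $\Lambda>4\nu S^p$ and $W\ge3S^p|E|^2$ of size $\nu^{O(1)}$, and put $R=\Lambda\nu^2+S$. Give the pairs of anchors the distinct distances $R+1+\Lambda j$, $1\le j\le\binom\nu2$, in the same way in both spaces. For $x\in X_0$ and $y'\in Y_0$, put
$$d(z_y,x)=R+\one[xy\in E],\qquad h(z_y,y')=R+\one[y=y'].$$
A triangle with at least two anchors has all its sides in $[R,2R]$. A triangle with one anchor has two sides in $\{R,R+1\}$ and one in $[1,S]$. So $d$ and $h$ remain metrics. Give mass $W$ to each anchor and mass $q$ to every other point. We normalize at the end; for now the total mass is $\nu(W+q)\le2\nu W$.

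Call a cell of $X\times Y$ \textit{good} if it lies in $X_0\times Y_0$ or has the form $(z,z)$ with $z\in Z$, and \textit{bad} otherwise. Each bad cell has $\Gamma$-entry at least $\Lambda$ with every cell in some row or column of mass $W$:
\begin{itemize}
\item for $(z,z')$ with distinct anchors $z,z'$, use the row of a third anchor;
\item for $(z,y)$ with $y\in Y_0$, use the row of an anchor other than $z$;
\item for $(x,z)$ with $x\in X_0$, use the column of an anchor other than $z$.
\end{itemize}
If a coupling puts mass $m$ on bad cells, deleting this mass therefore saves at least $\Lambda Wm$. The marginals can be restored by adding mass $m$ on good cells. Entries of $\Gamma$ between good cells are at most $S^p$, so this costs at most $4\nu WS^pm$. By the choice of $\Lambda$, an optimal coupling has $m=0$.

An optimal coupling thus consists of mass $W$ on each $(z,z)$ and a vector $w\ge0$ on $X_0\times Y_0$ with all marginals $q$. The sum $\sum_{z\in Z}\Gamma_{zz,xy}$ is $q-1$ for $xy\in E$ and $q+1$ otherwise. So, if $w$ has mass $t$ outside $E$, the objective is
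$$2W(q-1)|E|+4Wt+w^\top\Gamma w .$$
For each $xy\notin E$, remove the mass $w_{xy}$ and add it with signs $+,-,\dots,+$ along a path from $x$ to $y$ in $G$. The resulting vector $\tilde w$ is supported on $E$, has the correct marginals, and has entries at least $-t$. Also $\|\tilde w-w\|_1\le2|E|t$. Hence $\hat w=(\tilde w+t\one_E)/(1+t)$ is feasible, and $\|\hat w-w\|_1\le4|E|t$. Replacing $w$ by $\hat w$ saves $4Wt$ and costs at most $8S^p|E|^2t$. By the choice of $W$, we get $t=0$.

The optimal value is therefore $2W(q-1)|E|+\min_{\mathcal P}J$. Let $\mu^0$ be the coupling with $w=\one_E$. Divide all masses by $\nu(W+q)$ and all distances by $2R$. The lemma now follows from (\ref{eq:J}), with $\omega=\eta\,(2R)^{-p}\,(\nu(W+q))^{-2}$.
\end{proof}

It remains to encode a hard problem of size proportional to $|E|$ in a local form. We need dense graphs of large girth in which many pairs of vertices can be joined by edge-disjoint paths. The graphs in the next lemma are all known.

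\begin{lemm}[\textbf{Host graphs}]\label{lem:hosts}
Let $a=3,5,9$ for $r=2,3,4$, respectively, so that $\alpha=1+1/a$. There is a constant $D$ with the following property. For every odd prime $s$, one can construct in time $s^{O(1)}$ an edge-transitive $q$-regular bipartite graph of girth at least $4r$ and diameter at most $D$, with $q\in\{s,s+1\}$ and $s^a\le\nu\le2s^a$.
\end{lemm}

\begin{proof}
For $r=2$ and $r=3$, take the incidence graphs of the symplectic generalized quadrangle and of the split Cayley generalized hexagon over $\mathbb F_s$ \cite{Benson,VM}. They are given by explicit equations, are edge-transitive and $(s+1)$-regular, and have girth $4r$, diameter $2r$ and $\nu=1+s+\dots+s^a$.

For $r=4$, take the graph $CD(11,s)$ of Lazebnik, Ustimenko and Woldar, which is a connected component of a graph given by explicit equations. It is bipartite, $s$-regular and edge-transitive, with girth at least $16$ \cite[Theorem 3.2]{LUW}. For odd $s$ it has $\nu=s^9$ \cite{LUW2}. For completeness, we bound its diameter by a standard commutator argument.

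The graph has $s^{10}$ edges, so a Sylow $s$-subgroup $P$ of its automorphism group is transitive on edges. Having odd order, $P$ preserves the sides. An element of $P$ that fixes an edge permutes the $s-1$ other edges at each of its ends, and so fixes them too. By connectivity it is the identity. Thus $|P|=s^{10}$. The stabilizers $P_x,P_y$ of the ends of an edge $e$ are cyclic of order $s$, and they generate $P$.

The $i$th quotient of the lower central series of $P$ is abelian. It is generated by at most $2^i$ left-normed commutators of weight $i$ in generators of $P_x$ and $P_y$. In this quotient, a power of such a commutator is obtained by raising its first entry to that power, so it is represented by a word of length at most $4^i$ in $P_x\cup P_y$. Hence every element of $P$ is a word of length at most $\sum_{i\le10}8^i$. Each letter sends $e$ to an edge that meets $e$, so the diameter is bounded independently of $s$.
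\end{proof}

The next proof combines routing through a random intermediate vertex \cite{VB} with the method of pessimistic estimators \cite{Raghavan}.

\begin{lemm}[\textbf{Edge-disjoint paths}]\label{lem:routing}
Let $G$ be a graph from Lemma \ref{lem:hosts}, with $s$ large. Consider a list of pairs of distinct vertices, with repetitions allowed, in which each vertex occurs at most $q/(64D^2)$ times. Edge-disjoint paths joining all the pairs can be found in deterministic polynomial time.
\end{lemm}

\begin{proof}
For a vertex $u$, choose a uniformly random vertex and then a uniformly random shortest path from $u$ to it. Let $w_u(e)$ be the probability that this path contains $e$. Then $\sum_ew_u(e)\le D$. By edge-transitivity, $\sum_uw_u(e)$ does not depend on $e$, so it is at most $2D/q$.

For the $j$th pair $(a_j,b_j)$, consider the random walk from $a_j$ to $b_j$ formed by two such paths to a common random vertex. It contains $e$ with probability at most $w_{a_j}(e)+w_{b_j}(e)$. Put
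$$\rho_j(u)=2\sum_e\big(w_{a_j}(e)+w_{b_j}(e)\big)w_u(e),\qquad\tau=\frac{4D^2}q .$$
The assumption on the list gives $\sum_j\rho_j(u)\le2\cdot\frac q{64D^2}\cdot\frac{2D}q\cdot D=\frac1{16}$.

We choose one walk for each pair in turn. Once the $j$th walk is chosen, let $\lambda_j(u)$ be the sum of $w_u(e)$ over its set of edges. Then $0\le\lambda_j(u)\le\tau$. After $i$ choices, put
$$\Psi_i=\sum_u\ \prod_{j\le i}\Big(1+\frac{\lambda_j(u)}\tau\Big)\prod_{j>i}\Big(1+\frac{\rho_j(u)}\tau\Big).$$
For large $s$ we have $\Psi_0\le2\nu\exp(1/(16\tau))\le2^{1/(4\tau)}$, because $\nu$ is polynomial in $q$.

Suppose that $\Psi_i\le\Psi_0$. Since $2^t\le1+t$ on $[0,1]$, it follows that $\sum_{j\le i}\lambda_j(u)\le1/4$ for every $u$. The random walk for the next pair therefore avoids all edges used so far with probability at least $1/2$. Conditioned on this event, the expectation of $\lambda_{i+1}(u)$ is at most $\rho_{i+1}(u)$. So some walk avoids the used edges and gives $\Psi_{i+1}\le\Psi_i$. There are at most $2\nu q^{2D}$ candidates, and we can try them all. At the end, extract a path from each walk.
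\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Let $H$ be a loopless multigraph with $N$ edges and no isolated vertices, where $N$ is large. Write $\operatorname{mc}(H)$ for the size of its maximum cut. A multilinear function on a cube attains its minimum at a vertex, so
\begin{equation}\label{eq:cut}
\min_{t\in[-1,1]^{V(H)}}\ \sum_{ij\in E(H)}t_it_j=N-2\operatorname{mc}(H)=:m^* .
\end{equation}
By Bertrand's postulate, choose an odd prime $s$ with $512D^2N\le s^{a+1}=O(N)$, and take $G$ from Lemma \ref{lem:hosts}. Then
$$\nu=O(N^{1/\alpha}),\qquad 4\lceil N/\nu\rceil+2\le\frac q{64D^2}.$$

\textit{One closed trail for each vertex of $H$.} Fix a bijection $x\mapsto\bar x$ from $X_0$ to $Y_0$. Assign to each edge $g$ of $H$ a vertex $x_g\in X_0$, using no vertex more than $\lceil N/\nu\rceil$ times. For each vertex $i$ of $H$, with incident edges $g_1,\dots,g_k$, list the $2k$ consecutive pairs in the cyclic sequence
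$$x_{g_1},\ \bar x_{g_1},\ x_{g_2},\ \bar x_{g_2},\ \dots,\ x_{g_k},\ \bar x_{g_k}.$$
Also list two spare copies of $(x,\bar x)$ for every $x\in X_0$. Each vertex of $G$ occurs at most $4\lceil N/\nu\rceil+2$ times, so Lemma \ref{lem:routing} applies.

The paths belonging to $i$ form an oriented closed trail $T_i$, that is, a closed walk without repeated edges. Different trails are edge-disjoint. Call an edge \textit{free} if it lies on no trail. Because of the spare pairs, each vertex $u$ has $k_u\ge2$ free edges. The remaining edges at $u$ are partitioned into \textit{transitions} $\{e,f\}$, one for each passage of a trail through $u$.

\textit{The local form.} For each vertex $u$ of $G$ define
$$P_u(v)=\sum_{\text{transitions }\{e,f\}}(v_e+v_f)^2+\frac{k_u-2}{k_u-1}\sum_{e\text{ free}}v_e^2+\frac1{k_u-1}\Big(\sum_{e\text{ free}}v_e\Big)^2,$$
where all sums are over edges at $u$. The matrix of $P_u$ has diagonal entries $1$ and row sums $2$.

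For an edge $e$ on a trail, put $\theta_e=v_e$ if it is traversed from $X_0$ to $Y_0$, and $\theta_e=-v_e$ otherwise. If $g$ is incident with $i$, the entry $x_g$ of the cyclic sequence singles out a transition $\{e,f\}$ of $T_i$ at $x_g$. Put $t_{i,g}=(\theta_e+\theta_f)/2=\pm(v_e-v_f)/2$. For $g=ij$, the product $t_{i,g}t_{j,g}$ involves four distinct edges at $x_g$, and its matrix has zero diagonal and zero row sums. Hence
$$Q=K\sum_uP_u+\sum_{g=ij\in E(H)}t_{i,g}\,t_{j,g},\qquad K=2(Nq|E|)^2,$$
is a local form with entries of size $\nu^{O(1)}$. We claim that
\begin{equation}\label{eq:gap}
m^*-\tfrac12\le\min_{\mathcal P}Q\le m^* .
\end{equation}

For the upper bound, take a minimizer $t$ in (\ref{eq:cut}). Set $\theta_e=t_i$ on $T_i$, and $v_e=0$ on free edges. Then $v\in\mathcal P$, all $P_u(v)$ vanish, and $Q(v)=m^*$.

For the lower bound, let $v\in\mathcal P$, so that $|v_e|\le q$ for all $e$. Let $\gamma$ be the largest value of $|v_e+v_f|=|\theta_e-\theta_f|$ over all transitions. Then $\sum_uP_u(v)\ge\gamma^2$. The values of $\theta$ on $T_i$ span an interval of length at most $|E|\gamma$. Since $v\ge-1$ and $T_i$ has edges in both directions, one of these values is at least $-1$ and one is at most $1$. The interval therefore contains some $t_i\in[-1,1]$. It follows that $|t_{i,g}-t_i|\le|E|\gamma$, and so $|t_{i,g}t_{j,g}-t_it_j|\le2q|E|\gamma$. Thus
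$$Q(v)\ge K\gamma^2-2Nq|E|\gamma+m^*\ge m^*-\tfrac12 ,$$
which proves (\ref{eq:gap}).

\textit{Conclusion.} Apply Lemma \ref{lem:realize} to $Q$. In polynomial time we obtain spaces with $n=2\nu=O(N^{1/\alpha})$ points. Choose the constant $C$ so that $n^{-C}\le\omega/8$. The numbers $\omega$ and $(\mu^0)^\top\Gamma\mu^0$ can be computed to any inverse polynomial accuracy in polynomial time. An approximation of $GW_p^p$ to within $n^{-C}$ therefore determines $m^*$ with error less than $1$, as $\frac12+\frac14+\frac18<1$. The possible values of $m^*$ differ by at least $2$, so this determines $\operatorname{mc}(H)$. An algorithm with running time $O(2^{cn^\alpha})$ would thus solve maximum cut in time $O(2^{c'cN})$, where $c'$ depends only on $p$. For small $c$ this contradicts ETH.
\end{proof}

The GW problem is often introduced as a continuous relaxation of a matching problem, and \cite{Kravtsova} observes that this relaxation is not convex. Theorem \ref{thm:main} shows that, in the worst case, relaxing also increases the running time.

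\begin{rema}[\textbf{Relation to the Quadratic Assignment Problem}]\label{rem:QAP}
A quadratic assignment problem (QAP) of order $m$ can be solved by trying all $m!=2^{O(m\log m)}$ permutations. This includes the minimization of the objective in (\ref{eq:GW}) over bijections. Since $\alpha>1$ for every rational $p\ge1$, Theorem \ref{thm:main}(c) rules out such a running time for GW under ETH. For the same reason, for no $\varepsilon>0$ can $GW_p^p$ on $n$ points be computed in polynomial time with an oracle for QAP instances of order $O(n^{\alpha-\varepsilon})$, unless ETH fails.
\end{rema}

\begin{rema}[\textbf{Remaining cases}]\label{rem:open}
The two exponents do not match for $p<\log_26$. Among integers, this leaves $p=1$, where the exponent lies in $[6/5,\,5/4]$, and $p=2$, where it lies in $[10/9,\,6/5]$. The measures in our hard instances take two different values, and we do not know whether the same lower bounds hold for uniform measures. For $p=2$ they cannot hold when both metrics are of negative type, since it is then enough to search through the $2^{O(n\log n)}$ forests.
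\end{rema}

\begin{thebibliography}{99}

\bibitem{Avis} D. Avis. On the extreme rays of the metric cone. \textit{Canad. J. Math.} 32 (1980), 126--144.

\bibitem{Bass} H. Bass. The Ihara-Selberg zeta function of a tree lattice. \textit{Internat. J. Math.} 3 (1992), 717--797.

\bibitem{Benson} C. T. Benson. Minimal regular graphs of girths eight and twelve. \textit{Canad. J. Math.} 18 (1966), 1091--1094.

\bibitem{BGP} J. Breitung, T. Gervens, and J. P\"orzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.

\bibitem{DL} M. Deza and M. Laurent. \textit{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \textit{J. Comput. System Sci.} 63 (2001), 512--530.

\bibitem{Kravtsova} N. Kravtsova. Note on computational complexity of the Gromov-Wasserstein distance. arXiv:2408.06525, 2024.

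\bibitem{LUW} F. Lazebnik, V. A. Ustimenko, and A. J. Woldar. A new series of dense graphs of high girth. \textit{Bull. Amer. Math. Soc.} 32 (1995), 73--79.

\bibitem{LUW2} F. Lazebnik, V. A. Ustimenko, and A. J. Woldar. A characterization of the components of the graphs $D(k,q)$. \textit{Discrete Math.} 157 (1996), 271--283.

\bibitem{Maron} H. Maron and Y. Lipman. (Probably) concave graph matching. \textit{NeurIPS}, 2018.

\bibitem{Memoli} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \textit{Found. Comput. Math.} 11 (2011), 417--487.

\bibitem{MS} R. Morris and D. Saxton. The number of $C_{2\ell}$-free graphs. \textit{Adv. Math.} 298 (2016), 534--580.

\bibitem{Papadimitriou} C. H. Papadimitriou. \textit{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{Peyre} G. Peyr\'e, M. Cuturi, and J. Solomon. Gromov-Wasserstein averaging of kernel and distance matrices. \textit{ICML}, 2016.

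\bibitem{Raghavan} P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \textit{J. Comput. System Sci.} 37 (1988), 130--143.

\bibitem{Ryner} M. Ryner, J. Kronqvist, and J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. \textit{NeurIPS}, 2023.

\bibitem{Soh} Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479, 2026.

\bibitem{VB} L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. \textit{STOC}, 1981.

\bibitem{VM} H. Van Maldeghem. \textit{Generalized Polygons}. Birkh\"auser, 1998.

\bibitem{Vavasis} S. A. Vavasis. Quadratic programming is in NP. \textit{Inform. Process. Lett.} 36 (1990), 73--77.

\bibitem{Vayer} T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

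\end{thebibliography}

\end{document}
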